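\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Dropout Rademacher Complexity of Deep Neural Networks:\\
Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gao and Zhou (2014) bounds the Rademacher complexity of a dropout network by a quantity that decays exponentially with the depth and does not involve the widths. That theorem cannot be proved at full strength, because each of its three inequalities is false. We give counterexamples, and a short self-contained proof of a corrected bound that treats all depths and all three types of dropout at once. The claimed exponential factor survives for large samples, at the cost of the square root of the logarithm of the number of paths through the network. A matching lower bound shows that this cost is necessary.
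\end{abstract}

Deep neural networks often have more parameters than training examples, and dropout is a standard way to keep them from overfitting. Each example is passed through a random subnetwork, obtained by deleting units \cite{HSK12}, weights \cite{WZZ13}, or both. It is natural to ask how much these deletions reduce the capacity of the network.

Gao and Zhou \cite{GZ14} proposed an answer for networks with $k$ hidden layers and norm-bounded weights. Their main result, Theorem~4, bounds the Rademacher complexity on $n$ examples by $K\sqrt{q/n}$. Here $K$ is a product of norm bounds and Lipschitz constants, and $q$ is the probability that a fixed path from input to output survives dropout. The theorem also asserts that dropping units never gives a larger complexity than dropping weights.

We set out to simplify the proof of this theorem, but the statement is false. It fails already for two hidden units and one example. The reason is that the weights are chosen after the masks are drawn, so the network can select a path whose masks happen to agree with the random signs. We prove instead that, for hidden layers of widths $m_1,\ldots,m_k$, the complexity is at most
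\[
K\min\bigg\{\sqrt{\frac{Nq}{n}},\ \sqrt{\frac{2q\ln(2N)}{n}}+\frac{\ln(2N)}{3n}\bigg\},
\qquad N=2^km_1\cdots m_k .
\]
The hypotheses are those of \cite{GZ14}. The proof is one recursion together with two elementary lemmas, both proved here.

\subsection*{Related Work}
The closest work is \cite{GZ14}, from which we take the model, the definition of complexity, and the idea of moving binary masks inside the activation. All our statements about that paper refer to its arXiv version. Other generalization bounds for dropout appear in \cite{McA13,WZZ13,ZW18,MZGW18,ABMS21}. We are not aware of an earlier counterexample to the theorem.

The method for the upper bound is adapted from networks without dropout. Removing one $L_1$-bounded layer at a time is classical \cite{BM02}, and Neyshabur et al.\ \cite{NTS15} observed that odd activations avoid a factor of two per layer. Golowich et al.\ \cite{GRS18} removed the layers inside a convex function, so that these factors end up under a logarithm. Our recursion is theirs, applied to sets indexed by paths as well as by weights. Lemma~\ref{lem:contraction} is the contraction inequality of Ledoux and Talagrand \cite[Theorem 4.12 and its proof]{LT91}, and Lemma~\ref{lem:sum} follows the hyperbolic cosine method of Pinelis \cite{Pin94}. Talagrand's minoration \cite{Tal93} is used only to show that the corrected bound is tight.

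Section~\ref{sec:pre} fixes the notation and states the claim of \cite{GZ14}. Section~\ref{sec:general} proves two general inequalities. Section~\ref{sec:networks} gives the counterexamples and the corrected bound, first for shallow and then for deep networks. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. Inputs $\x\in\mathbb{R}^d$ satisfy $\|\x\|\le\hat B$. The activation $\sigma$ is $L$-Lipschitz with $\sigma(0)=0$, and it acts on vectors entrywise.

The hidden layers have widths $m_1,\ldots,m_k$, and we put $m_0=d$ and $m_{k+1}=1$. For $0\le j\le k$, each unit $u\in[m_{j+1}]$ has incoming weights $\w_u^{[j]}\in\mathbb{R}^{m_j}$ and a mask $\ba_u^{[j]}\in\{0,1\}^{m_j}$. The weight space $\W$ is given by $\|\w_u^{[0]}\|\le B_0$ and $\|\w_u^{[j]}\|_1\le B_j$ for $j\ge1$. The output is $f=z_1^{[k]}$, where
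\begin{equation}\label{eq:net}
z_u^{[0]}=\langle\w_u^{[0]},\ba_u^{[0]}\odot\x\rangle,
\qquad
z_u^{[j]}=\sum_{v=1}^{m_j}w_{uv}^{[j]}\,a_{uv}^{[j]}\,\sigma(z_v^{[j-1]})\quad(j\in[k]).
\end{equation}
Let $\br$ be a collection of vectors $\br^{[j]},\br_u^{[j]}\in\{0,1\}^{m_j}$, all of whose entries are independent Bern$(\rho)$ variables. The three types of dropout, each with an associated number $p$, are:
\begin{itemize}
\item Type I (units): $\ba_u^{[j]}=\br^{[j]}$ and $p=\rho$.
\item Type II (weights): $\ba_u^{[j]}=\br_u^{[j]}$ and $p=\rho$.
\item Type III (both): $\ba_u^{[j]}=\br^{[j]}\odot\br_u^{[j]}$ and $p=\rho^2$.
\end{itemize}
All three have the following property.
\begin{quote}
(P) Masks of different layers are independent, and each single vector $\ba_u^{[j]}$ has independent Bern$(p)$ entries.
\end{quote}

Let $\x_1,\ldots,\x_n$ be i.i.d.\ inputs, $\br_1,\ldots,\br_n$ copies of $\br$, and $\epsilon_1,\ldots,\epsilon_n$ uniform random signs, all independent. A first subscript $i$ on $a$ or $z$ refers to the $i$th example. Following \cite[Definition 1]{GZ14}, the Rademacher complexity of $\F_\W=\{f(\w,\cdot,\cdot)\colon\w\in\W\}$ is
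\[
\Rad_n(\F_\W)=\frac{E[Z]}{n},\qquad Z=\sup_{\w\in\W}\sum_{i=1}^n\epsilon_if(\w,\x_i,\br_i).
\]
Note that $Z\ge0$, since $\w=0$ is allowed. A superscript on $\F_\W$ indicates the type of dropout. Put
\[
K=L^k\hat B\prod_{j=0}^kB_j,\qquad q=p^{k+1},\qquad M=\prod_{j=1}^km_j .
\]
We assume $K,\rho>0$, since otherwise the output vanishes. Observe that $\sqrt q$ equals $\rho^{(k+1)/2}$ for Types I and II, and $\rho^{k+1}$ for Type III. Thus \cite[Theorem 4]{GZ14} makes the two claims
\begin{align}
\Rad_n(\F_\W)&\le K\sqrt{q/n}\quad\text{for each type},\label{eq:claimA}\\
\Rad_n(\F_\W^{\rm(I)})&\le\Rad_n(\F_\W^{\rm(II)}).\label{eq:claimB}
\end{align}

Most of our counterexamples use the \emph{scalar setting}. In it, $d=1$, every input equals $1$, the activation is the identity or the relu $\max\{t,0\}$, and $L=\hat B=B_0=\cdots=B_k=1$. In particular $K=1$.

\section{General Rademacher Inequalities}\label{sec:general}
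For losses with values in a bounded interval $[0,B]$, the generalization bound \cite[Theorem 1]{GZ14} is the usual Rademacher bound applied to the i.i.d.\ triples of input, label and mask. Our counterexamples do not affect it. The difficulty lies in estimating $\Rad_n(\F_\W)$, and for this we need two lemmas.

The first lemma removes an activation. For a nonempty bounded set $T\subset\mathbb{R}^n$, define the random variable $h(T)=\sup_{\bt\in T}\sum_i\epsilon_it_i$.

\begin{lemma}\label{lem:contraction}
For every convex nondecreasing $\Phi\colon\mathbb{R}\to\mathbb{R}$, we have
\[
E_\epsilon\Phi\big(h(\sigma(T))\big)\le E_\epsilon\Phi\big(Lh(T)\big).
\]
\end{lemma}
\begin{proof}
We replace $\sigma(t_i)$ by $Lt_i$ for one $i$ at a time. Fix all signs except $\epsilon_i$, let $c(\bt)$ be the sum of the other $n-1$ terms, and put
\[
\alpha_\pm=\sup_{\bt}\,[c(\bt)\pm\sigma(t_i)],\qquad \beta_\pm=\sup_{\bt}\,[c(\bt)\pm Lt_i].
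\]
Since $|\sigma(t_i)|\le L|t_i|$, we have $\max\alpha_\pm\le\max\beta_\pm$. The Lipschitz property also gives
\[
\alpha_++\alpha_-\le\sup_{\bt,\bt'}\,[c(\bt)+c(\bt')+L|t_i-t_i'|]=\beta_++\beta_-.
\]
Sort the two pairs as $\alpha_1\ge\alpha_2$ and $\beta_1\ge\beta_2$, and let $g_1\ge g_2\ge0$ be the right derivatives of $\Phi$ at $\alpha_1,\alpha_2$. By convexity,
\[
\sum_{l=1}^2[\Phi(\beta_l)-\Phi(\alpha_l)]
\ge(g_1-g_2)(\beta_1-\alpha_1)+g_2(\beta_1+\beta_2-\alpha_1-\alpha_2)\ge0 .
\]
Hence no replacement decreases the expectation.
\end{proof}

The second lemma will control the contribution of one path.

\begin{lemma}\label{lem:sum}
Let $\bxi_1,\ldots,\bxi_n\in\mathbb{R}^d$ be independent of each other and of the signs, with $\|\bxi_i\|\le1$ and $E\|\bxi_i\|^2\le q$. Then $V=\sum_i\epsilon_i\bxi_i$ satisfies, for every $\lambda>0$,
\[
E\|V\|^2\le nq\qquad\text{and}\qquad Ee^{\lambda\|V\|}\le2e^{nq(\cosh\lambda-1)}.
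\]
\end{lemma}
\begin{proof}
The first bound holds because the cross terms have mean zero. For the second, note that $g(\tau)=\cosh\sqrt\tau=\sum_l\tau^l/(2l)!$ is convex on $[0,\infty)$. Hence $g(A+\tau)+g(A-\tau)$ is nondecreasing in $|\tau|\le A$. Taking $A=\|\bs\|^2+\|\bt\|^2$ and using $|2\langle\bs,\bt\rangle|\le2\|\bs\|\|\bt\|$, we get
\[
\cosh\|\bs+\bt\|+\cosh\|\bs-\bt\|
\le\cosh(\|\bs\|+\|\bt\|)+\cosh(\|\bs\|-\|\bt\|)=2\cosh\|\bs\|\cosh\|\bt\|.
\]
Applying this to each summand of $\lambda V$ in turn yields $E\cosh\|\lambda V\|\le\prod_iE\cosh\|\lambda\bxi_i\|$. Convexity of $g$ also gives $\cosh\|\lambda\bxi_i\|\le1+\|\bxi_i\|^2(\cosh\lambda-1)$. The bound follows from $1+\tau\le e^\tau\le2\cosh\tau$.
\end{proof}

\section{Dropouts on Shallow and Deep Networks}\label{sec:networks}

\subsection{Shallow Network with One Hidden Layer}
One hidden layer is enough to refute Eq.~\ref{eq:claimA}, although Eq.~\ref{eq:claimB} still holds at this depth.

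\begin{thm}\label{thm:shallow}
Let $k=1$.
\begin{enumerate}
\item[(i)] In the scalar setting, $\Rad_1(\F_\W^{\rm(II)})=1-(1-\rho^2)^{m_1}$.
\item[(ii)] In the general setting, $\Rad_n(\F_\W^{\rm(I)})\le\Rad_n(\F_\W^{\rm(II)})$.
\end{enumerate}
\end{thm}

For $m_1=2$ and $\rho=3/4$, part (i) gives $207/256$, whereas Eq.~\ref{eq:claimA} allows at most $\rho=192/256$. Therefore Theorems 3 and 4 of \cite{GZ14} are false as stated.

The error is in Eq.~16 of that paper, and it recurs in the induction for deep networks. Maximizing over the $L_1$ ball of output weights produces a maximum of absolute values over the hidden units, and this maximum is replaced by the term of the first unit. Without dropout, all units range over the same function class. With dropout they carry different masks, so the maximum cannot be discarded. The absolute value is also discarded, by means of \cite[Lemma 1]{GZ14}. That lemma needs a symmetric class: a single function has complexity zero, while its absolutely convex hull in general does not.

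\begin{proof}
(i) Here $Z=1$ if some hidden unit keeps both its incoming and its outgoing weight, and $Z=0$ otherwise. The units do so independently, each with probability $\rho^2$.

(ii) Fix the inputs and the signs. Let $\bb_v=(a_{i,1v}^{[1]})_{i\in[n]}$ and $A_v=(\ba_{i,v}^{[0]})_{i\in[n]}$ be the outgoing and incoming masks of hidden unit $v$. Then $Z=\max_vG(\bb_v,A_v)$, where
\[
G\big(\bb,(\ba_i)_{i\in[n]}\big)=B_1\sup_{\|\w\|\le B_0}\Big|\sum_i\epsilon_ib_i\,\sigma(\langle\w,\ba_i\odot\x_i\rangle)\Big|.
\]
The $\bb_v$ are i.i.d.\ and independent of the $A_v$. The $A_v$ are all equal for Type I and are i.i.d.\ for Type II, with the same marginal law. Put $H_\tau(A)=\Pr[G(\bb_1,A)\le\tau]$. Then $\Pr[Z\le\tau]$ equals $E[H_\tau(A_1)^{m_1}]$ for Type I and $(E[H_\tau(A_1)])^{m_1}$ for Type II. By Jensen's inequality the former is at least the latter for every $\tau$, which proves the claim.
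\end{proof}

\subsection{Deep Network with $k$ Hidden Layers: Upper Bounds}
We now give the corrected theorem. Let $\kappa=1$ if $\sigma$ is odd, as tanh is, and let $\kappa=2$ otherwise.

\begin{thm}\label{thm:upper}
Let $k\ge0$ and $N=\kappa^kM$. For each type of dropout and every input distribution, we have
\begin{align}
\Rad_n(\F_\W)&\le K\sqrt{Nq/n},\label{eq:up1}\\
\Rad_n(\F_\W)&\le K\bigg(\sqrt{\frac{2q\ln(2N)}{n}}+\frac{\ln(2N)}{3n}\bigg).\label{eq:up2}
\end{align}
If $\rho=1$, both bounds hold with $N=\kappa^k$.
\end{thm}

For a fixed architecture, Eq.~\ref{eq:up1} has the dependence on $\rho$ and $n$ claimed in \cite{GZ14}. It is exactly Eq.~\ref{eq:claimA} when $N=1$. This covers networks without hidden layers \cite[Theorem 2]{GZ14}, and also odd activations when all widths are one or $\rho=1$. Eq.~\ref{eq:up2} shows that the loss relative to Eq.~\ref{eq:claimA} is at most a factor $2\sqrt{\ln(2N)}$ once $nq\ge\ln(2N)$.

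\begin{proof}
A \emph{path} is a sequence $\gamma=(u_1,\ldots,u_{k+1})$ with $u_j\in[m_j]$, so there are $M$ paths. Define
\begin{equation}\label{eq:path}
\bxi_i^\gamma=\frac{\ba_{i,u_1}^{[0]}\odot\x_i}{\hat B}\prod_{s=1}^ka_{i,u_{s+1}u_s}^{[s]},
\qquad V_\gamma=\sum_{i=1}^n\epsilon_i\bxi_i^\gamma .
\end{equation}
By (P), each coordinate of $\x_i$ survives in $\bxi_i^\gamma$ with probability $q$. Hence Lemma~\ref{lem:sum} applies to every $V_\gamma$.

Fix the inputs and the masks, and for $0\le j\le k$ let
\[
T_j=\bigg\{\Big(z_{i,u_{j+1}}^{[j]}\prod_{s=j+1}^ka_{i,u_{s+1}u_s}^{[s]}\Big)_{i\in[n]}\colon\ \w\in\W,\ \gamma\text{ a path}\bigg\}.
\]
Then $h(T_k)=Z$ and $h(T_0)=B_0\hat B\max_\gamma\|V_\gamma\|$. Negating the weights $\w_u^{[j]}$ shows that $T_j=-T_j$.

Let $j\ge1$. Since $a\sigma(z)=\sigma(az)$ for $a\in\{0,1\}$, Eq.~\ref{eq:net} expresses the element of $T_j$ indexed by $(\w,\gamma)$ as $\sum_vw_{u_{j+1}v}^{[j]}\sigma(\bt_v)$. Here $\bt_v\in T_{j-1}$ is indexed by $\w$ and by the path $\gamma$ with $u_j$ changed to $v$. Therefore
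\[
h(T_j)\le B_j\max\big\{h(\sigma(T_{j-1})),\ h(-\sigma(T_{j-1}))\big\}.
\]
The two terms of the maximum have the same distribution, and they are equal if $\sigma$ is odd. For every nonnegative convex nondecreasing $\Phi$, Lemma~\ref{lem:contraction} thus gives
\[
E_\epsilon\Phi\big(h(T_j)\big)\le\kappa E_\epsilon\Phi\big(B_jh(\sigma(T_{j-1}))\big)\le\kappa E_\epsilon\Phi\big(LB_jh(T_{j-1})\big).
\]
Positive rescaling of the argument preserves the assumptions on $\Phi$, so we may iterate. Averaging over the inputs and masks, we obtain
\begin{equation}\label{eq:key}
E\Phi(Z/K)\le\kappa^kE\Phi\Big(\max_\gamma\|V_\gamma\|\Big)\le N\max_\gamma E\Phi(\|V_\gamma\|).
\end{equation}
The last step bounds a maximum by a sum of $M$ terms. If $\rho=1$, all $V_\gamma$ coincide and one term suffices.

Taking $\Phi(\tau)=\max\{\tau,0\}^2$ in Eq.~\ref{eq:key} gives $(E[Z]/K)^2\le Nnq$, by Jensen's inequality and Lemma~\ref{lem:sum}. This is Eq.~\ref{eq:up1}. Taking $\Phi(\tau)=e^{\lambda\tau}$ with $0<\lambda<3$ gives, in the same way,
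\[
\frac{E[Z]}{K}\le\frac{\ln(2N)+nq(\cosh\lambda-1)}{\lambda}\le\frac{\ln(2N)}{\lambda}+\frac{nq}{2(1/\lambda-1/3)},
\]
where we used $l!\ge2\cdot3^{l-2}$ for $l\ge2$ in the series of $\cosh$. The choice $1/\lambda=1/3+\sqrt{nq/(2\ln(2N))}$ proves Eq.~\ref{eq:up2}.
\end{proof}

\subsection{Deep Network with $k$ Hidden Layers: Lower Bounds}
The next theorem shows that the widths must appear, for every type of dropout and at every depth.

\begin{thm}\label{thm:lower}
Consider the scalar setting with $k\ge1$, $0<\rho<1$ and any type of dropout.
\begin{enumerate}
\item[(i)] Let $\mu=\min\{p,1-p\}$. If $m_j\ge\mu^{-n}\ln(2k)$ for all $j\in[k]$, then $\Rad_n(\F_\W)\ge p/4$.
\item[(ii)] If $M\ge2$ and $n(1-p)q\ge8\ln M$, then for a universal constant $c>0$,
\[
\Rad_n(\F_\W)\ge c\sqrt{\frac{(1-p)\,q\ln M}{n}} .
\]
\end{enumerate}
\end{thm}

Part (i) contradicts Eq.~\ref{eq:claimA} whenever $n>16p^{k-1}$. It shows that no bound independent of the widths can tend to zero, either with $n$ or with $k$. It also shows that the second term of Eq.~\ref{eq:up2} cannot be deleted: for $n=1$ and $m_j=\lceil\ln(2k)/\mu\rceil$, the first term tends to zero as $k\to\infty$.

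Under the hypothesis of part (ii), suppose that all hidden widths are at least two. Then $2N\le M^3$, and the right side of Eq.~\ref{eq:up2} is at most $3K\sqrt{q\ln M/n}$. So for $\rho$ bounded away from one, Eq.~\ref{eq:up2} is tight in this range up to a constant factor, uniformly in the depth, the widths and the sample size.

For part (ii) we use the following result of Talagrand \cite{Tal93}; see \cite[Theorem 2.7]{BL14}. There is a universal $c_0>0$ such that, if $T\subset[-1,1]^n$ consists of $M$ points at mutual Euclidean distances at least $\alpha$, then
\begin{equation}\label{eq:sudakov}
E_\epsilon h(T)\ge c_0\min\{\alpha\sqrt{\ln M},\ \alpha^2\}.
\end{equation}

\begin{proof}
In the scalar setting, Eq.~\ref{eq:path} defines numbers $\xi_i^\gamma\in\{0,1\}$. If the weights equal one along $\gamma$ and zero elsewhere, the output on example $i$ is $\xi_i^\gamma$. Hence $Z\ge\max_\gamma V_\gamma$.

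(i) Fix the signs and put $b_i=(1+\epsilon_i)/2$. We build a path from the output downwards, starting at $u_{k+1}=1$. For $j=k,\ldots,1$, let $u_j$ be the first $v\in[m_j]$ such that $a_{i,u_{j+1}v}^{[j]}=b_i$ for all $i\in[n]$. The unit $u_{j+1}$ depends only on masks of higher layers. By (P), the $m_j$ candidates therefore succeed independently, each with probability at least $\mu^n$. The construction fails with probability at most $\sum_j\exp(-m_j\mu^n)\le1/2$.

When it succeeds, $V_\gamma=\sum_ib_ia_{i,u_1}^{[0]}$. The masks of layer $0$ have not been inspected, so this sum has conditional mean $p\sum_ib_i$. Since $Z\ge0$, averaging over the signs gives $E[Z]\ge pn/4$.

(ii) Let $\gamma\ne\gamma'$ be paths, and let $j$ be the largest index with $u_j\ne u_j'$. In layer $j$ the two paths use different entries of the same vector $\ba_{i,u_{j+1}}^{[j]}$. By (P), with probability $q(1-p)$ we have $\xi_i^\gamma=1$ while the entry used by $\gamma'$ is zero. The same holds with the paths exchanged. Thus $\sum_i(\xi_i^\gamma-\xi_i^{\gamma'})^2$ is binomial with mean
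\[
\nu\ge2\alpha^2\ge16\ln M,\qquad\text{where }\alpha^2=n(1-p)q .
\]
By Chernoff's bound, it is below $\nu/2$ with probability at most $e^{-\nu/8}\le M^{-2}$. There are fewer than $M^2/2$ pairs of paths. So with probability at least $1/2$, the $M$ vectors $(\xi_i^\gamma)_{i\in[n]}$ are at mutual distances at least $\alpha$. On this event Eq.~\ref{eq:sudakov} gives $E_\epsilon Z\ge c_0\alpha\sqrt{\ln M}$, because $\alpha^2\ge\ln M$. The claim follows with $c=c_0/2$.
\end{proof}

\subsection{Deep Network with Two Hidden Layers: Units versus Weights}
It remains to consider Eq.~\ref{eq:claimB}. The argument in \cite{GZ14} is that every Type I mask is a possible Type II mask. This does not compare expectations under the two distributions, and the inequality can fail when $k=2$.

\begin{thm}\label{thm:order}
Let $k=2$, $m_1=12$, $m_2=1$, $\rho=1/2$ and $d=1$, and let every input equal $1$. There are an odd $2$-Lipschitz activation and norm bounds $B_0,B_1,B_2$ such that $\Rad_n(\F_\W^{\rm(I)})>\Rad_n(\F_\W^{\rm(II)})$ for all sufficiently large $n$.
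\end{thm}

The activation is built for the purpose, but it satisfies all the hypotheses of \cite{GZ14}.

\begin{proof}
Let $Q=\{0,1\}^{12}\setminus\{0\}$, and list the finitely many functions $Q\to\{-1,1\}$ as $s_1,s_2,\ldots$. Put $\bm\theta_l=2^{12l}(1,2,4,\ldots,2^{11})$. As $l$ and $\bb\in Q$ vary, the numbers $\langle\bm\theta_l,\bb\rangle$ are distinct integers greater than one. Set
\[
\sigma(0)=0,\qquad\sigma(1)=1,\qquad\sigma(\langle\bm\theta_l,\bb\rangle)=s_l(\bb).
\]
Interpolate linearly, continue by a constant after the last of these points, and extend to an odd function. Then $\sigma$ is $2$-Lipschitz and $|\sigma|\le1$. Let $B_0=B_2=1$ and $B_1=\max_l\|\bm\theta_l\|_1$.

With $b_v=a_{11}^{[2]}a_{1v}^{[1]}a_v^{[0]}$, the output is
\[
f=w_{11}^{[2]}\,\sigma\Big(\sum_{v=1}^{12}w_{1v}^{[1]}\,\sigma(w_v^{[0]})\,b_v\Big).
\]
This is a function of $\bb$ with values in $[-1,1]$ that vanishes at $\bb=0$. It equals $s_l$ on $Q$ when $\w_1^{[1]}=\bm\theta_l$ and all other weights are one. Writing $\bb_i$ for the value of $\bb$ on example $i$, we conclude that
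\[
Z=\sum_{\bb\in Q}\Big|\sum_{i=1}^n\epsilon_i\mathbf{1}[\bb_i=\bb]\Big|.
\]
Each inner sum has i.i.d.\ centered terms of variance $P(\bb)=\Pr[\bb_1=\bb]$. The central limit theorem, with uniform integrability from the second moments, gives
\[
\lim_{n\to\infty}\sqrt n\,\Rad_n(\F_\W)=\sqrt{2/\pi}\,\sum_{\bb\in Q}\sqrt{P(\bb)} .
\]
For Type I, the bits $a_v^{[0]}$ coincide, so $P(\bb)=2^{-14}$ on $Q$ and the sum is $4095/128>31$. For Type II, we have $P(\bb)=\frac12(\frac14)^{\|\bb\|_1}(\frac34)^{12-\|\bb\|_1}$ on $Q$. By the binomial theorem, the sum is then less than $2^{-1/2}\big((1+\sqrt3)/2\big)^{12}<30$.
\end{proof}

\section{Conclusion}\label{sec:con}
The width-independent bounds of \cite[Theorem 4]{GZ14} are false, and so is its comparison between dropping units and dropping weights. Under the same hypotheses, one recursion reduces the network to a maximum over paths and yields Theorem~\ref{thm:upper}. For large samples, widths at least two and $\rho$ bounded away from one, the worst-case complexity has order $K\sqrt{q\ln M/n}$, which retains the exponential factor predicted by Gao and Zhou. We have not determined the exact order for small samples or for $\rho$ close to one, nor whether the factor $\kappa^k$ in $N$ can be removed.

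\end{document}
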